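# LINEAR REGULARITY AND THE OPTIMAL RATE OF GENERALIZED PROJECTION METHODS IN UMD BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** If two closed convex sets in a Hilbert space are linearly regular with constant $\tau$, then $O(\tau)$ projections suffice to halve a bound on the distance to their intersection. We study this question in a Banach space $X$, where a projection is understood as the minimization, over one of the sets, of a convex function chosen by the method. We prove that $O(\tau)$ projections suffice in every UMD space, and hence in $L_p$ for $1<p<\infty$. This holds for any fixed number of convex sets, and locally for subsmooth sets. For deterministic methods the order $\tau$ cannot be lowered in any infinite dimensional space. Conversely, the bound $O(\tau)$ holds in $L_2([0,1];X)$ only if $X$ is a UMD space. In particular, it fails in some uniformly convex and uniformly smooth spaces.

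**Key words.** *linear regularity, subsmoothness, projection method, UMD space, Bellman function, oracle complexity*

**AMS subject classifications.** *90C25, 90C60, 49J52, 46B09, 46B20*

## 1. Introduction.

Let $A_1,\dots,A_n$ be closed subsets of a real Banach space $X$ with nonempty intersection $A$. The collection is linearly regular with constant $\tau$ if

$$d(x,A)\le \tau\sum_{i=1}^n d(x,A_i) \tag{1.1}$$

for all $x\in X$. It is locally linearly regular at $a\in A$ if (1.1) holds near $a$. Zheng and Ng [26] characterized the local property, and its best constant, by normal cones when the sets are subsmooth and $X$ is an Asplund space. A main reason for studying (1.1) is that it governs the speed of projection algorithms. We ask what speed it gives in a Banach space.

The Hilbert space case is well understood. For convex sets, (1.1) makes cyclic projections converge linearly [3], and for fixed $n$ the error is halved after $O(\tau^2)$ steps. Restarted acceleration, applied to $\sum_i d(\cdot,A_i)^2$, lowers this to $O(\tau)$ (cf. [18,19]). Local results for nonconvex sets in Euclidean spaces are given in [10,14], and an accelerated method for smooth manifolds in [25].

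Outside Hilbert spaces metric projections lose many of their good properties (cf. [2]), and it is customary to project by minimizing other convex functions [5,8]. The usual rate estimates then depend on the moduli of convexity and smoothness of the space. In $L_p$, for instance, the methods of [9,19] applied to $\sum_i d(\cdot,A_i)^{\min\{p,2\}}$ halve the error in

$$O(\tau^{e})\ \text{ steps},\qquad \frac1e=1-\Big|\frac1p-\frac12\Big|, \tag{1.2}$$

and $e>1$ unless $p=2$. For general smooth convex minimization a loss of this kind is unavoidable when $p>2$ [13].

We show that the loss can be avoided for the intersection problem, and that the relevant property of the space is the unconditionality of martingale differences (UMD). By a projection onto $A_i$ we mean an approximate minimizer over $A_i$ of a convex function chosen by the method, together with a corresponding normal vector (Definition 2.1). Metric and Bregman projections are special cases. Let $K_X(\tau)$ be the least number of projections with which a deterministic method can halve a given bound on the distance to $A$, for all pairs of closed convex sets satisfying (1.1). Let $\beta\in[1,+\infty]$ be the UMD constant of $X$. Our results are the following.

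(R1) If $\beta<+\infty$, then a method that is given $\tau$ halves the bound with at most $n(52n\beta^2\tau+1)$ projections. This holds globally for convex sets, and locally for sets that are subsmooth at a point of $A$.

(R2) If $X$ is infinite dimensional, then $K_X(\tau)\ge\lfloor\tau/10\rfloor$.

(R3) For $E=L_2([0,1];X)$,

$$\frac{\beta}{5}\le\liminf_{\tau\to\infty}\frac{K_E(\tau)}{\tau}\le\limsup_{\tau\to\infty}\frac{K_E(\tau)}{\tau}\le 210\beta^2 .$$

Thus $K_X(\tau)$ has exact order $\tau$ in every infinite dimensional UMD space, including the Lebesgue, Sobolev and Schatten spaces with exponent $1<p<\infty$. In particular, the exponent in (1.2) can be replaced by $1$. By (R3), $X$ is a UMD space if and only if the Hilbert space rate is attainable in $L_2([0,1];X)$. We count projections only, and not the other computations of a method. The functions minimized in (R1) change from step to step; in $L_p$ they can be taken to be explicit integral functionals.

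The proof of (R1) rests on one convex function on $X\times X^*$, constructed by Burkholder's method [6]. For $L_p$ a Bellman function of Nazarov and Treil [17] serves. Coupling the primal and dual variables in one regularizer is an idea of Sherman [22], who used it for the pairing of $\ell_\infty^d$ with $\ell_1^d$ at a cost logarithmic in $d$. Martingale type and the UMD property were related to online learning in [23] and [12], respectively. Our algorithm uses the affine functions of projective splitting [8,11] and accumulates them as in [21]. The lower bounds use a resisting oracle in the manner of [20,24].

Section 2 defines projections and gives two lemmas on them and on subsmooth sets. In Section 3 we construct the convex function and derive an inequality satisfied by the associated projections. Section 4 contains the algorithm and the proofs of (R1)–(R3).

## 2. Generalized projections onto a closed set.

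All spaces are real and nonzero, and $B(x,r)$ is a closed ball. We write $N_c(C,u)$ for the Clarke normal cone of a closed set $C$ at $u$. For convex $C$ it is the normal cone of convex analysis.

Let $\beta(X)$ be the least $\beta\in[1,+\infty]$ such that

$$\Big\|\sum_{k=1}^m\theta_k(x_k-x_{k-1})\Big\|_{L_2}\le\beta\|x_m\|_{L_2} \tag{2.1}$$

for all signs $\theta_k=\pm1$ and all $X$-valued martingales $0=x_0,x_1,\dots,x_m$ on finite probability spaces. One calls $X$ a UMD space if $\beta(X)<+\infty$. Such a space is reflexive, and

$$\beta(X^*)=\beta(X)=\beta(L_2([0,1];X))$$

(see [15, Chapter 4]). Inequality (2.1) remains true when $x_0$ is any constant. To see this, multiply the martingale by an independent random sign, regard its initial value as a first difference, and average over the two signs that this difference can be given.

Let $\mathcal F(X)$ be the class of convex functions $f:X\to\mathbb R$ that are bounded on bounded sets and satisfy $f(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. For $f\in\mathcal F(X)$, both $f$ and its conjugate $f^*$ are Lipschitz on bounded sets.

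DEFINITION 2.1. *Let $C\subset X$ be closed and nonempty, $f\in\mathcal F(X)$ and $\delta\ge0$. A $\delta$-projection of $f$ onto $C$ is a pair $(a,a^*)$ with $a\in C$ and $a^*\in N_c(C,a)$ such that $f(a)\le\inf_C f+\delta$ and*

$$f(a)+f^*(-a^*)+\langle a^*,a\rangle\le\delta. \tag{2.2}$$

For $\delta=0$, (2.2) says that $-a^*\in\partial f(a)$, and we call the projection exact. The choice $f=\|\cdot-x\|^2$ gives the nearest points to $x$. The tolerance is needed because minimizers may not exist.

LEMMA 2.1. *A $\delta$-projection exists for every $\delta>0$. An exact projection exists if $C$ is convex and either $C$ is compact or $X$ is reflexive.*

*Proof.* Let $t\in(0,1)$. Ekeland's principle gives $a\in C$ with $f(a)\le\inf_Cf+t$ that minimizes $f+t\|\cdot-a\|$ on $C$. By Clarke's necessary condition [7, Section 2.4], there are $g\in\partial f(a)$ and $a^*\in N_c(C,a)$ with $\|g+a^*\|\le t$. Here $a$ and $g$ are bounded independently of $t$. The left side of (2.2) equals $f^*(-a^*)-f^*(g)+\langle g+a^*,a\rangle$, which is $O(t)$. This proves the first assertion. In the second, a minimizer exists and the convex sum rule applies. $\square$

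A *projection method* is a deterministic rule of the following kind. On the basis of the earlier answers it selects an index $i$, a function $f\in\mathcal F(X)$ and a tolerance $\delta>0$, and it receives a $\delta$-projection of $f$ onto $A_i$. It has no other access to the sets. At the end it outputs a point of $X$. A guarantee for a method must hold for all admissible answers.

For $\tau\ge1$, let $K_X(\tau)$ be the least $k$ such that some method using at most $k$ projections outputs a point $x$ with $d(x,A)<1/2$ whenever $A_1,A_2$ are closed convex sets satisfying (1.1) on $X$ and $d(0,A)<1$. If there is no such $k$, put $K_X(\tau)=+\infty$. This quantity is nondecreasing in $\tau$.

Note that $(a,a^*)$ is a $\delta$-projection of $f((\cdot-x_0)/R)$ onto $C$ exactly when $((a-x_0)/R,Ra^*)$ is a $\delta$-projection of $f$ onto $(C-x_0)/R$. So $0$, $1$ and $1/2$ may be replaced by $x_0$, $R$ and $R/2$ in the definition of $K_X(\tau)$.

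*Remark.* If $X$ is reflexive and $C$ is convex and meets a known ball, a method needs only the minimizers of smooth strictly convex functions. Take an equivalent smooth and strictly convex norm $|\cdot|$, and for $t\ge1$ put

$$f_t(x)=\inf_u\{f(u)+t|x-u|^2\}+|x|^2/t .$$

These functions are strictly convex, Gâteaux differentiable and uniformly coercive, and they tend to $f$ uniformly on bounded sets. Hence the minimizers $a_t$ of $f_t$ on $C$ and the derivatives $f_t'(a_t)$ are bounded, and the supremum defining $f^*(f_t'(a_t))$ may be taken over a fixed ball. It follows that $(a_t,-f_t'(a_t))$ is a $\delta$-projection of $f$ for all $t$ above a threshold independent of $C$.

We say that $C$ is $\varepsilon$-subsmooth on a set $U$ if

$$\langle u^*,x-u\rangle\le\varepsilon\|u^*\|\,\|x-u\|\qquad\forall x,u\in C\cap U,\ \forall u^*\in N_c(C,u). \tag{2.3}$$

The set $C$ is subsmooth at $a\in C$ in the sense of [1] if for each $\varepsilon>0$ it is $\varepsilon$-subsmooth on some neighborhood of $a$. A convex set is $0$-subsmooth on $X$.

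LEMMA 2.2. *If $C$ is $\varepsilon$-subsmooth on $B(0,5\rho)$, then $d(w,C)\le12\varepsilon\rho$ for all $w\in\mathrm{co}(C\cap B(0,\rho))$.*

*Proof.* Assume $w\notin C$. The approximate projection theorem [26, Theorem 3.1] provides $u\in C$ and a unit vector $u^*\in N_c(C,u)$ with

$$\tfrac12\|w-u\|<\min\{d(w,C),\langle u^*,w-u\rangle\}.$$

Since $d(w,C)\le2\rho$, we have $\|u\|\le5\rho$. By (2.3), $\langle u^*,x-u\rangle\le6\varepsilon\rho$ for all $x\in C\cap B(0,\rho)$, and therefore for $x=w$. Hence $\|w-u\|\le12\varepsilon\rho$. $\square$

## 3. A projection inequality in UMD spaces.

In this section $X$ is reflexive and $Z=X\times X^*$, with $\|(x,y)\|^2=\|x\|^2+\|y\|^2$. For a convex function $V$ on $Z$, a point $z\in Z$ and $g\in\partial V(z)$, write

$$D(\xi)=V(z+\xi)-V(z)-\langle g,\xi\rangle\qquad(\xi\in Z).$$

DEFINITION 3.1. *A potential for $X$ is a function $V\in\mathcal F(Z)$ with $V\ge V(0)=0$ and the following property. For each $z\in Z$ and $g\in\partial V(z)$ there is an even convex function $\varphi:X\to[0,+\infty)$, called a kernel at $(z,g)$, such that*

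$$\max\{\varphi(u),\varphi^*(v)\}\le D(u,v)\qquad\forall(u,v)\in Z. \tag{3.1}$$

*A number $\kappa\ge1$ is a bound for $V$ if $V(x,y)\le\kappa$ whenever $\|x\|\le1$ and $\|y\|\le1$.*

In a Hilbert space, $V=\frac12\|\cdot\|^2$ is a potential with kernel $\frac12\|\cdot\|^2$. In other spaces we use the freedom to let the kernel depend on both components of $z$.

THEOREM 3.1. *A UMD space $X$ has a potential $V$ with $\frac12\beta^2\|z\|^2\le V(z)\le\beta^2\|z\|^2$, where $\beta=\beta(X)$. In particular, $2\beta^2$ is a bound for $V$.*

*Proof.* A *splitting* consists of a number $t\in(0,\frac12]$ and vectors $\xi^j=(u^j,v^j)\in Z$, $j=1,2,3$, with

$$t\xi^1+t\xi^2+(1-2t)\xi^3=0 .$$

Its *gain* is $t|\langle v^2,u^1\rangle|$. We consider martingales $z_k=(x_k,y_k)$, $0\le k\le m$, with $z_0=z$, of the following form. At step $k$ a splitting is chosen as a function of the earlier outcomes $j_1,\dots,j_{k-1}$. An outcome $j_k\in\{1,2,3\}$ is drawn with probabilities $t,t,1-2t$, and $z_k=z_{k-1}+\xi^{j_k}$. Let $G$ be the expected sum of the gains. We claim that

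$$G\le\tfrac12\beta^2\,\mathbb E\|z_m\|^2. \tag{3.2}$$

Write $z_k-z_{k-1}=(u_k,v_k)$. Let $\tilde v_k$ be $v^2$, $v^1$ or $v^3$ according as $j_k$ is $1$, $2$ or $3$. The contribution of the outcome $j_k=1$ shows that

$$G\le\mathbb E\sum_k|\langle\tilde v_k,u_k\rangle| .$$

Let $\eta_1,\dots,\eta_m$ be independent random signs. Fix a path, and choose signs $\theta_k$ with $\theta_k\langle\tilde v_k,u_k\rangle\ge0$. Since $(\eta_k\theta_k)$ and $(\eta_k)$ have the same law,

$$\begin{aligned}\sum_k|\langle\tilde v_k,u_k\rangle|&=\mathbb E_\eta\Big\langle\sum_k\eta_k\tilde v_k,\sum_k\eta_k\theta_ku_k\Big\rangle\\&\le\frac12\mathbb E_\eta\Big\|\sum_k\eta_k\tilde v_k\Big\|^2+\frac12\mathbb E_\eta\Big\|\sum_k\eta_ku_k\Big\|^2 .\end{aligned}\tag{3.3}$$

For fixed $\eta$, (2.1) gives $\|\sum_k\eta_ku_k\|_{L_2}\le\beta\|x_m\|_{L_2}$. For the other sum we use a device from the theory of decoupling (cf. [15,16]). Put

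$$v_k'=\tfrac12(v_k+\tilde v_k),\qquad v_k''=\tfrac12(v_k-\tilde v_k).$$

Reveal each outcome in two stages: first whether $j_k=3$, and then $j_k$ itself. The first stage determines $v_k'$, which has conditional mean zero. Given the first stage, $v_k''$ is symmetric. Thus $v_1',v_1'',v_2',v_2'',\dots$ are the differences of a martingale from $y_0$ to $y_m$. As $\tilde v_k=v_k'-v_k''$, inequality (2.1) in $X^*$ gives $\|\sum_k\eta_k\tilde v_k\|_{L_2}\le\beta\|y_m\|_{L_2}$. Taking expectations in (3.3), we obtain (3.2).

Now define

$$V(z)=\inf\{\beta^2\,\mathbb E\|z_m\|^2-G\},$$

where the infimum is over all $m\ge0$ and all such martingales starting at $z$. The case $m=0$ gives $V(z)\le\beta^2\|z\|^2$. By (3.2) and Jensen's inequality, $V(z)\ge\frac12\beta^2\|z\|^2$.

A splitting can be followed by nearly optimal martingales from its three endpoints, padded with zero steps to a common length. Hence

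$$V(z)+t|\langle v^2,u^1\rangle|\le tV(z+\xi^1)+tV(z+\xi^2)+(1-2t)V(z+\xi^3). \tag{3.4}$$

Taking $t=\frac12$, we see that $V$ is midpoint convex. Being locally bounded, it is convex and continuous. So $V\in\mathcal F(Z)$.

Let $g\in\partial V(z)$, $\xi=(u,v')$, $\xi'=(u',v)$ and $\sigma=\xi+\xi'$. Apply (3.4) at the point $z+t\sigma$ to the splitting $\xi-t\sigma$, $\xi'-t\sigma$, $-t\sigma$. Since $V(z+t\sigma)\ge V(z)+t\langle g,\sigma\rangle$, division by $t$ yields

$$|\langle v-t(v+v'),u-t(u+u')\rangle|\le D(\xi)+D(\xi').$$

Letting $t\to0$, we get

$$|\langle v,u\rangle|\le D(u,v')+D(u',v)\qquad\forall u,u'\in X,\ \forall v,v'\in X^*. \tag{3.5}$$

Set

$$\varphi(u)=\sup_{(u',v)\in Z}\{|\langle v,u\rangle|-D(u',v)\}.$$

This function is even, convex and nonnegative. By (3.5), $\varphi(u)\le D(u,v')$ for every $v'$. By its definition, $\varphi^*(v)\le D(u',v)$ for every $u'$. Thus (3.1) holds. $\square$

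In $L_p$ the potential can be written down. Up to its coefficients, the function $b$ in the next proof is that of Nazarov and Treil [17].

PROPOSITION 3.1. *Let $2<p<\infty$ and $q=p/(p-1)$, and put $\lambda(s,t)=\max\{|s|^{p-2},|t|^{2-q}\}$. Then $L_p(\mu)$ has a potential with a bound depending only on $p$, for which a kernel at $z=(x,y)$ is*

$$\varphi(u)=\int\big(\lambda(x,y)u^2+|u|^p\big)\,d\mu .$$

*Exchanging the two variables gives a potential for $L_q(\mu)$ with kernels $\varphi^*$.*

*Proof.* On $\mathbb R^2$ let $b(s,t)=\frac6{q-1}(|s|^p+|t|^q)+w(s,t)$, where

$$w(s,t)=\begin{cases}s^2|t|^{2-q}&\text{if }|s|^p\le|t|^q,\\ \frac2p|s|^p+(\frac2q-1)|t|^q&\text{if }|s|^p\ge|t|^q.\end{cases}$$

The function $b$ is of class $C^1$, and $0\le w\le|s|^p+|t|^q$. Denote by $b''$ and $w''$ the second derivatives in a direction $\xi=(u,v)$. Where $|s|^p<|t|^q$ we have $\lambda=|t|^{2-q}$ and $|s|\le|t|^{q-1}$, so

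$$w''\ge2\lambda u^2-4|uv|-v^2/\lambda\ge\lambda u^2-5v^2/\lambda .$$

Where $|s|^p>|t|^q>0$ we have $w''\ge0$ and $\lambda=|s|^{p-2}\ge|t|^{2-q}$. In both regions, therefore, $b''\ge\lambda u^2+v^2/\lambda$. A line with $v\ne0$ has only finitely many points outside these regions. So $b$ is convex on all such lines, and hence on $\mathbb R^2$.

Fix $\zeta\in\mathbb R^2$ and let $D_b(\xi)=b(\zeta+\xi)-b(\zeta)-\langle\nabla b(\zeta),\xi\rangle$. Suppose $v\neq0$, and put $\lambda_\theta=\lambda(\zeta+\theta\xi)$ and $\Lambda=\lambda(\zeta)+\lambda(\xi)$. Below, $c$ and $C$ are positive constants depending only on $p$. Clearly $\lambda_\theta\le C\Lambda$ for $0\le\theta\le1$. For $\alpha\in\{p-2,2-q\}$, homogeneity and compactness give

$$\int_0^1(1-\theta)|s+\theta u|^\alpha d\theta\ge c(|s|^\alpha+|u|^\alpha)\qquad\forall s,u\in\mathbb R .$$

Consequently

$$D_b(\xi)\ge\int_0^1(1-\theta)(\lambda_\theta u^2+v^2/\lambda_\theta)\,d\theta\ge c(\Lambda u^2+v^2/\Lambda).$$

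Let $\varphi_0(u)=\lambda(\zeta)u^2+|u|^p$. Then $\varphi_0(u)\le\Lambda u^2$ and $\varphi_0^*(v)\le\min\{v^2/\lambda(\zeta),|v|^q\}$. According as the largest of the numbers $\lambda(\zeta)$, $|v|^{2-q}$, $|u|^{p-2}$ is the first, the second or the third, we have

$$v^2/\Lambda\ge v^2/(2\lambda(\zeta)),\qquad v^2/\Lambda\ge|v|^q/2,\qquad\text{or}\qquad\Lambda u^2\ge|u|^p\ge|v|^q .$$

Thus $\max\{\varphi_0(u),\varphi_0^*(v)\}\le CD_b(u,v)$, and by continuity this also holds for $v=0$.

With this $C$, put $V(x,y)=C\int b(x,y)\,d\mu$. Then $V\in\mathcal F(Z)$, and $V$ is Gâteaux differentiable with derivative $C\nabla b(x,y)$. Integrating the last inequality gives (3.1). The final assertion follows from the symmetry of Definition 3.1. $\square$

A potential is used through the following inequality.

LEMMA 3.1. *Let $V$ be a potential, let $z=(\hat x,\hat y)$ and $g\in\partial V(z)$, and let $\varphi$ be a kernel at $(z,g)$. Then*

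$$f=\varphi(\cdot-\hat x)-\langle\hat y,\cdot\rangle \tag{3.6}$$

*belongs to $\mathcal F(X)$, and the following statements hold.*

(i) *Every pair $(a,a^*)$ satisfying (2.2) satisfies*

$$\langle a^*-y,a-x\rangle\le4D(x-\hat x,y-\hat y)+\delta\qquad\forall(x,y)\in Z .$$

(ii) *For each $\rho>0$ there is $M\ge1$, depending only on $V$ and $\rho$, with the following property. If $\|z\|\le\rho$, $\delta\le1$ and $C$ is a closed set meeting $B(0,1)$, then every $\delta$-projection $(a,a^*)$ of $f$ onto $C$ has $\|a\|\le M$ and $\|a^*\|\le M$.*

*Proof.* Let $\|z\|\le\rho$ and $\omega(r)=2\sup\{V(\zeta):\|\zeta\|\le\rho+r\}$. Since $-\langle g,\xi\rangle\le V(z-\xi)$, we have $D(\xi)\le\omega(\|\xi\|)$. By (3.1), $\varphi(u)\le\omega(\|u\|)$ and $\varphi^*(v)\le\omega(\|v\|)$. Young's inequality then gives

$$\varphi(u)\ge r\|u\|-\omega(r),\qquad\varphi^*(v)\ge r\|v\|-\omega(r)\qquad\forall r>0. \tag{3.7}$$

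Hence $f\in\mathcal F(X)$. With $h=a-\hat x$ and $h^*=\hat y-a^*$, condition (2.2) reads

$$\varphi(h)+\varphi^*(h^*)\le\langle h^*,h\rangle+\delta. \tag{3.8}$$

To prove (i), put $u=x-\hat x$ and $v=y-\hat y$. Three applications of Young's inequality, the evenness of $\varphi$ and (3.8) show that

$$\begin{aligned}\langle a^*-y,a-x\rangle&=-\langle h^*,h\rangle+\langle h^*,u\rangle-\langle v,h\rangle+\langle v,u\rangle\\&\le-\langle h^*,h\rangle+\varphi^*(h^*)+\varphi(h)+2\varphi(u)+2\varphi^*(v)\\&\le\delta+4D(u,v).\end{aligned}$$

To prove (ii), take $c\in C\cap B(0,1)$. From $f(a)\le f(c)+1$ we get

$$\varphi(h)-\rho\|h\|\le\omega(\rho+1)+\rho(\rho+1)+1 .$$

By (3.7) with $r=\rho+1$, it follows that $\|h\|\le\rho':=2\omega(\rho+1)+\rho(\rho+1)+1$. By (3.8), $\varphi^*(h^*)\le\rho'\|h^*\|+1$. So (3.7) with $r=\rho'+1$ gives $\|h^*\|\le\omega(\rho'+1)+1$. $\square$

## 4. Main results.

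We first describe one stage of the method. Let $X$ be reflexive with a potential $V$, and let $n\ge2$. Put

$$W=\Big\{w=(x,y_1,\dots,y_n)\in X\times(X^*)^n:\ \sum_{i=1}^ny_i=0\Big\},\qquad\Phi(w)=4\sum_{i=1}^nV(x,y_i).$$

Then $W$ is reflexive and $\Phi\in\mathcal F(W)$.

A *stage* with $T$ rounds, center $0$ and radius $1$ starts from the affine function $L_0=0$ on $W$. For $k=0,\dots,T-1$ it performs three steps.

(S1) Choose a minimizer $w^k=(x^k,y_1^k,\dots,y_n^k)$ of $\Phi-L_k$. By the convex sum and chain rules, there are $g_i^k\in\partial V(x^k,y_i^k)$ whose associated functions $D_i^k$ satisfy

$$(\Phi-L_k)(w)=\min_W(\Phi-L_k)+4\sum_{i=1}^nD_i^k(x-x^k,y_i-y_i^k)\qquad\forall w\in W. \tag{4.1}$$

(S2) For each $i$, form the function (3.6) at $(x^k,y_i^k)$ and $g_i^k$. Obtain a $\frac1T$-projection $(a_{k,i},a_{k,i}^*)$ of it onto $A_i$.

(S3) Put

$$L_{k+1}(w)=L_k(w)+\sum_{i=1}^n\langle a_{k,i}^*-y_i,\,a_{k,i}-x\rangle .$$

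This function is affine on $W$, because $\sum_i\langle y_i,x\rangle=0$.

The output of the stage is

$$\bar x=\frac1n\sum_{i=1}^n\bar a_i,\qquad\text{where}\quad\bar a_i=\frac1T\sum_{k=0}^{T-1}a_{k,i}.$$

All choices are made by fixed rules. A stage with center $x_0$ and radius $R$ is obtained by the change of variables in Section 2.

PROPOSITION 4.1. *Let $\kappa$ be a bound for $V$. There is $M\ge1$, depending only on $V$ and $n$, with the following property. Suppose that $d(x_0,A)<R$ and that each $A_i$ is $\varepsilon$-subsmooth on $B(x_0,5MR)$, where $\varepsilon=1/(12TM^2)$. Then the output of a stage with $T$ rounds, center $x_0$ and radius $R$ satisfies*

$$\|\bar x-x_0\|\le MR\qquad\text{and}\qquad\sum_{i=1}^nd(\bar x,A_i)\le\frac{13n\kappa R}{T}.$$

*Proof.* We may assume that $x_0=0$ and $R=1$. Fix $c\in A\cap B(0,1)$ and let $w_c=(c,0,\dots,0)$. By (4.1) and Lemma 3.1(i),

$$\Phi-L_{k+1}\ge\min_W(\Phi-L_k)-n/T .$$

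Since $\min\Phi=0$, it follows that

$$L_k(w)\le\Phi(w)+n\qquad\forall w\in W,\ 0\le k\le T. \tag{4.2}$$

We next show by induction that

$$L_k(w_c)\ge-nk/T\qquad(0\le k\le T), \tag{4.3}$$

and bound the answers at the same time. The case $k=0$ is trivial. Suppose that (4.3) holds for some $k<T$, and let $G_k$ be the linear part of $L_k$. By (4.2) and (4.3),

$$\langle G_k,w\rangle=L_k(w_c+w)-L_k(w_c)\le\Phi(w_c+w)+2n\qquad\forall w\in W .$$

So $\|G_k\|$ is bounded in terms of $V$ and $n$. Comparing the minimizer $w^k$ with $0$ gives $\Phi(w^k)\le\langle G_k,w^k\rangle$. As $\Phi$ grows superlinearly, there is $\rho$ depending only on $V$ and $n$ such that $\|(x^k,y_i^k)\|\le\rho$ for all $i$.

Let $M$ be the constant of Lemma 3.1(ii) for this $\rho$. Then $\|a_{k,i}\|\le M$ and $\|a_{k,i}^*\|\le M$. By (2.3),

$$\langle a_{k,i}^*,a_{k,i}-c\rangle\ge-2\varepsilon M^2\ge-1/T .$$

Summing over $i$ proves (4.3) for $k+1$.

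Thus every $a_{k,i}$ lies in $B(0,M)$. In particular $\|\bar x\|\le M$, and Lemma 2.2 gives

$$d(\bar a_i,A_i)\le12\varepsilon M\le1/T. \tag{4.4}$$

Choose $e_i\in X^*$ with $\|e_i\|\le1$ and $\langle e_i,\bar x-\bar a_i\rangle=\|\bar x-\bar a_i\|$. Put $y_i=\frac12(e_i-\frac1n\sum_je_j)$ and $w=(c,y_1,\dots,y_n)$. Then $w\in W$ and $\|y_i\|\le1$, so $\Phi(w)\le4n\kappa$. Using $\sum_iy_i=0$ and $\sum_i(\bar x-\bar a_i)=0$, we find

$$L_T(w)-L_T(w_c)=T\sum_{i=1}^n\langle y_i,\bar x-\bar a_i\rangle=\frac T2\sum_{i=1}^n\|\bar x-\bar a_i\|. \tag{4.5}$$

By (4.2) and (4.3), the left side is at most $4n\kappa+2n\le6n\kappa$. Hence $\sum_i\|\bar x-\bar a_i\|\le12n\kappa/T$. Together with (4.4), this gives the assertion. $\square$

Given $x_0$ and $R>d(x_0,A)$, the *restarted method* takes $x_{j+1}$ to be the output of a stage with center $x_j$ and radius $2^{-j}R$. Each stage uses $nT$ projections.

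THEOREM 4.1. *Let $X$ be a UMD space, $\beta=\beta(X)$ and $\tau>0$. Run the restarted method with the potential of Theorem 3.1 and*

$$T=\lfloor52n\beta^2\tau\rfloor+1,$$

*and let $M$ be as in Proposition 4.1.*

(i) *Suppose that the sets $A_i$ are closed and convex and satisfy (1.1) on $X$. Then, for all $x_0\in X$ and $R>d(x_0,A)$, the sequence $\{x_j\}$ converges to a point $x_\infty\in A$, and*

$$d(x_j,A)<2^{-j}R,\qquad\|x_j-x_\infty\|\le2^{1-j}MR\qquad\forall j\ge0. \tag{4.6}$$

(ii) *Suppose that the sets $A_i$ are closed and subsmooth at $a\in A$, and satisfy (1.1) near $a$. Then there is $r>0$ such that the same conclusions hold whenever $\|x_0-a\|\le r$ and $d(x_0,A)<R\le r$.*

*Proof.* Let $\varepsilon=1/(12TM^2)$. In case (ii), choose $r$ so that, on $B(a,8Mr)$, inequality (1.1) holds and each $A_i$ is $\varepsilon$-subsmooth. In both cases these two properties then hold on $B(x_0,7MR)$.

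Put $R_j=2^{-j}R$. Suppose that $d(x_j,A)<R_j$ and $\|x_j-x_0\|\le2M(R-R_j)$, as is true for $j=0$. Then $B(x_j,5MR_j)\subset B(x_0,7MR)$. Proposition 4.1 with $\kappa=2\beta^2$, followed by (1.1), gives

$$\|x_{j+1}-x_j\|\le MR_j,\qquad d(x_{j+1},A)\le\frac{26n\beta^2\tau}{T}R_j<R_{j+1}.$$

So the two assumptions hold for $j+1$, and hence for all $j$. The sequence is therefore Cauchy, its limit lies in $A$, and (4.6) follows. $\square$

The same proof works for any potential with bound $\kappa$ if $T=\lfloor26n\kappa\tau\rfloor+1$. In particular, it applies to the explicit potentials of Proposition 3.1.

The rate can also be read off from normal cones. Let $\hat N$ and $N$ denote the Fréchet and limiting normal cones, and $B_{X^*}$ the dual unit ball.

COROLLARY 4.1. *Let $X$ be a UMD space and let each $A_i$ be subsmooth at $a\in A$. Suppose that, for some $\tau_0>0$ and all $u\in A$ near $a$,*

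$$\hat N(A,u)\cap B_{X^*}\subset\tau_0\sum_{i=1}^n\big(N(A_i,u)\cap B_{X^*}\big).$$

*Then the conclusion of Theorem 4.1(ii) holds for every $\tau>\tau_0$.*

*Proof.* The space $X$ is reflexive, and hence Asplund. For subsmooth sets in an Asplund space, [26, Theorem 4.2] shows that the inclusion implies (1.1) near $a$ for each $\tau>\tau_0$. $\square$

*Remark.* A stage also minimizes sums of functions at the rate $1/T$. Let $h_1,\dots,h_n$ be convex and $\frac12$-Lipschitz on $X$. In (S2), let $a_{k,i}$ minimize $h_i+f$, and take $a_{k,i}^*\in\partial h_i(a_{k,i})$ with $-a_{k,i}^*\in\partial f(a_{k,i})$. Then (4.2) and (4.5) hold for every $c\in B(0,1)$, and $L_T(w_c)\ge T\sum_i(h_i(\bar a_i)-h_i(c))$ by convexity. Hence

$$\sum_ih_i(\bar x)\le\inf_{B(0,1)}\sum_ih_i+\frac{5n\kappa}{T}.$$

We now turn to lower bounds. Let $E$ be a Banach space, $m\ge1$ and $0<\varepsilon\le1$. Call $d_1,\dots,d_{m+1}\in E$ an $(m,\varepsilon)$-*chain* if the partial sums $x_k=d_1+\dots+d_k$, with $x_0=0$, satisfy the following conditions.

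(a) $\|x_k\|\le1$ for $k\le m$, and $\|d_{m+1}\|=1$.

(b) There is $y\in E^*$ with $\|y\|\le1$ and $\langle y,d_{m+1}\rangle=0$ such that $\langle y,x_k\rangle=0$ for even $k\le m$ and $\langle y,x_k\rangle\ge\varepsilon$ for odd $k\le m$.

We say that $E$ has property $P(m,\varepsilon)$ if an $(m,\varepsilon)$-chain can be chosen term by term against an opponent who, before each choice, names at most $m$ elements of $E^*$ that must vanish on the next term.

LEMMA 4.1. *If $E$ has property $P(m,\varepsilon)$, then $K_E(5/\varepsilon)\ge m$. This remains true if the sets are required to be polytopes and all answers are exact.*

*Proof.* Suppose that a method uses at most $m-1$ projections and reduces the bound $d(0,A)<4$ to $d(x,A)<2$. We build a chain while answering its questions, and define the sets afterwards. Every new term of the chain is chosen in the kernels of all the normal vectors returned so far.

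Let $l$ be the number of terms already chosen; initially $l=0$. When the method submits $f$ for $A_1$ (resp. $A_2$), we choose one more term if this is needed to make $l$ odd (resp. even). We then answer with an exact projection $(a,a^*)$ of $f$ onto

$$P=\mathrm{co}\{x_k:\ 0\le k\le l,\ k\equiv l\ (\mathrm{mod}\ 2)\}.$$

We continue until the method stops or has received $m-1$ answers, so that $l\le m-1$ throughout. Then we complete the chain.

Take $y$ as in (b), and let $c_0$ be the point of the segment $[x_{m-1},x_m]$ with $\langle y,c_0\rangle=\varepsilon/2$. For either of the two points $c=c_0\pm2d_{m+1}$, put

$$A_1=\mathrm{co}(\{x_k:k\le m\text{ odd}\}\cup\{c\}),\qquad A_2=\mathrm{co}(\{x_k:k\le m\text{ even}\}\cup\{c\}).$$

All the answers are exact projections onto these sets. Indeed, consider an answer $(a,a^*)$ for $A_i$ given at level $l$. Then $P\subset A_i$. Every generating point $v$ of $A_i$ either lies in $P$ or differs from $x_l$ by a linear combination of $d_{l+1},\dots,d_{m+1}$. In the second case

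$$\langle a^*,v-a\rangle=\langle a^*,x_l-a\rangle\le0 .$$

So $a^*$ is normal to $A_i$ at $a$. Since $-a^*\in\partial f(a)$, the point $a$ minimizes $f$ on $A_i$.

Next we check linear regularity. For $k\le m$ we have $\|x_k-c\|\le4$. Moreover $\langle y,x_k-c\rangle$ is at least $\varepsilon/2$ for odd $k$, and equals $-\varepsilon/2$ for even $k$. By convexity, all $a_1\in A_1$ and $a_2\in A_2$ satisfy

$$\|a_1-c\|+\|a_2-c\|\le\frac8\varepsilon\langle y,a_1-c\rangle+\frac8\varepsilon\langle y,c-a_2\rangle\le\frac8\varepsilon\|a_1-a_2\| .$$

Therefore $A=\{c\}$, and for every $x\in E$,

$$2\|x-c\|\le\Big(1+\frac8\varepsilon\Big)\big(\|x-a_1\|+\|x-a_2\|\big).$$

Thus (1.1) holds with $\tau=5/\varepsilon$. Also $d(0,A)\le3<4$.

The method receives the same answers for both choices of $c$. So its output is at distance less than $2$ from both of them. This is impossible, since they are at distance $4$ from each other. $\square$

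THEOREM 4.2. *If $X$ is infinite dimensional, then $K_X(\tau)\ge\lfloor\tau/10\rfloor$. If in addition $X$ is a UMD space, then*

$$\lfloor\tau/10\rfloor\le K_X(\tau)\le210\,\beta(X)^2\tau\qquad\forall\tau\ge1 .$$

*Proof.* The upper bound is Theorem 4.1(i) with $n=2$. For the lower bound let $m\ge1$. By Dvoretzky's theorem, $X$ has a subspace $F$ of dimension $2m+1$ with an inner product $(\cdot,\cdot)$ whose norm satisfies $\|\cdot\|\le|\cdot|\le2\|\cdot\|$ on $F$.

Choose each $d_k\in F$ orthogonal to the earlier terms and in the named kernels. This imposes at most $2m$ linear conditions, so we may arrange that $|d_k|=m^{-1/2}$ for $k\le m$ and $\|d_{m+1}\|=1$. Then (a) holds. A norm preserving extension of the functional $\frac12(\sum_{k\le m}(-1)^{k-1}d_k,\cdot)$ satisfies (b) with $\varepsilon=1/(2m)$. By Lemma 4.1, $K_X(10m)\ge m$. $\square$

To detect the UMD property we build chains from martingales. We use Lyapunov's convexity theorem in the following form. Given finitely many nonatomic finite signed measures, a measurable set $S$ and numbers $\lambda_j\ge0$ with sum $1$, there is a measurable partition $\{S_j\}$ of $S$ such that $\nu(S_j)=\lambda_j\nu(S)$ for each of the given measures $\nu$.

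LEMMA 4.2. *Let $1\le p<\infty$ and let $\Omega$ be a probability space. Suppose that $L_p(\Omega;X)$ contains an $(m,\varepsilon)$-chain $\hat d_1,\dots,\hat d_{m+1}$ of simple functions which are the differences of a martingale starting at $0$. Then $L_p([0,1];X)$ has property $P(m,\varepsilon)$.*

*Proof.* We choose $d_1,\dots,d_{m+1}$ with the same joint law as $\hat d_1,\dots,\hat d_{m+1}$. The map $\hat d_k\mapsto d_k$ then extends to an isometry of the linear spans. So (a) is preserved, and so is (b) by the Hahn–Banach theorem.

Suppose that $d_1,\dots,d_{k-1}$ have been chosen. Let $S\subset[0,1]$ be one of their joint level sets of positive measure. Given the corresponding values of $\hat d_1,\dots,\hat d_{k-1}$, let $\hat d_k$ take the values $v_j$ with conditional probabilities $\lambda_j$. Then $\sum_j\lambda_jv_j=0$.

For each named functional $e^*$ and each $j$, the set function $Q\mapsto\langle e^*,1_Qv_j\rangle$ is a finite signed measure, absolutely continuous with respect to Lebesgue measure. Apply Lyapunov's theorem on $S$ to these measures and to Lebesgue measure, and put $d_k=v_j$ on $S_j$. Then

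$$\langle e^*,1_Sd_k\rangle=\sum_j\lambda_j\langle e^*,1_Sv_j\rangle=0 .$$

Doing this on every level set, we obtain $d_k$ with the required joint law and in all the named kernels. $\square$

THEOREM 4.3. *Let $X$ be a Banach space and $E=L_2([0,1];X)$. Then*

$$\frac{\beta(X)}5\le\liminf_{\tau\to\infty}\frac{K_E(\tau)}\tau\le\sup_{\tau\ge1}\frac{K_E(\tau)}\tau\le210\,\beta(X)^2 .$$

*Consequently, the following statements are equivalent.*

(i) *$X$ is a UMD space.*

(ii) *There is $C>0$ such that $K_E(\tau)\le C\tau$ for all $\tau\ge1$.*

(iii) *$K_E(\tau)/\tau$ does not tend to $+\infty$ as $\tau\to\infty$.*

*Proof.* Since $\beta(E)=\beta(X)$, the last inequality follows from Theorem 4.2. It remains to prove the first.

Let $0<b<\beta(X)$. On a finite probability space $\Omega$ there are martingale differences $h_1,\dots,h_r$ and signs $\theta_k$ such that

$$\Big\|\sum_kh_k\Big\|_{L_2}=1,\qquad\Big\|\sum_k\theta_kh_k\Big\|_{L_2}>b .$$

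Take a unit vector $\psi\in L_2(\Omega;X^*)$ that norms the second sum, and put $\gamma_k=\mathbb E\langle\psi,h_k\rangle$. Then $\sum_k|\gamma_k|>b$. By merging each difference that has $\gamma_k=0$ with a neighbor, we may assume that all $\gamma_k\ne0$.

Let $\varepsilon\in(0,1]$ be so small that the integers $l_k=\lfloor|\gamma_k|/(2\varepsilon)\rfloor$ are positive and

$$m:=2\sum_kl_k\ge b/\varepsilon .$$

Enlarge $\Omega$ by three independent variables: $s$, uniform on $[0,1)$, and two random signs $\sigma,\sigma'$. For each $k$, divide $[0,1)$ into $l_k$ equal intervals. Replace $h_k$ by the $2l_k$ functions obtained by listing, for each of these intervals $I$ in turn, the pair

$$h_k1_{\{s\in I,\ \sigma=\operatorname{sgn}\gamma_k\}},\qquad h_k1_{\{s\in I,\ \sigma=-\operatorname{sgn}\gamma_k\}}. \tag{4.7}$$

Call the resulting sequence $\hat d_1,\dots,\hat d_m$, and put $\hat d_{m+1}=\sigma'e$ for a unit vector $e\in X$.

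Conditionally on $(s,\sigma)$, the sequence $\hat d_1,\dots,\hat d_m$ is $h_1,\dots,h_r$ with zeros inserted at fixed places. Hence $\hat d_1,\dots,\hat d_{m+1}$ are martingale differences. The first $m$ of them have sum $\sum_kh_k$, so (a) holds.

The functional $y=\sigma\psi$ has norm one and vanishes on $\hat d_{m+1}$. On the two functions in (4.7) it takes the values $|\gamma_k|/(2l_k)\ge\varepsilon$ and $-|\gamma_k|/(2l_k)$. So (b) holds as well.

By Lemmas 4.2 and 4.1, $K_E(5/\varepsilon)\ge b/\varepsilon$ for all sufficiently small $\varepsilon$. That is, $K_E(\tau)\ge b\tau/5$ for all large $\tau$. Letting $b\to\beta(X)$ finishes the proof. $\square$

COROLLARY 4.2. *There is a uniformly convex and uniformly smooth Banach space $E$ such that $K_E(\tau)/\tau\to+\infty$ as $\tau\to\infty$.*

*Proof.* There is a superreflexive space $X$ that is not a UMD space; the first example is due to Pisier, and [4] gives a Banach lattice. Give $X$ an equivalent uniformly convex and uniformly smooth norm. Both properties pass to $E=L_2([0,1];X)$, and Theorem 4.3 applies. $\square$

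In a general Banach space, linear regularity may give no uniform rate at all.

*Example.* We have $K_{L_1[0,1]}(10)=+\infty$. The functions $x_k=\frac12(3^k1_{[0,3^{-k}]}-1)$ form a martingale starting at $0$, with $\|x_k\|_1\le1$. Let $y=(-1)^{j+1}$ on $(3^{-j-1},3^{-j}]$ for $j\ge0$. The mean of $y$ over $[0,3^{-k}]$ is $(-1)^{k+1}/2$. So $\langle y,x_k\rangle$ is $0$ for even $k$ and $\frac12$ for odd $k$. Appending an independent random sign to the first $m$ differences gives an $(m,\frac12)$-chain for every $m$, and Lemmas 4.2 and 4.1 apply.

Two questions remain. The converse in Theorem 4.3 concerns $L_2([0,1];X)$, and we do not know whether $K_X(\tau)=O(\tau)$ by itself forces $X$ to be a UMD space. Nor do we know whether the order $\tau$ can be attained in $L_p$, $p\ne2$, with metric projections alone.
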